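# A Short Proof of the Regret Bound for Bandit-Learning of Channel-State Clusters and Capacity Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tariq et al. gave an epoch-greedy scheduler that learns a clustering of wireless channel-states, and the capacity region of each cluster, from noisy success/failure feedback. Their main theorem bounds its regret by $\mathcal O(T^{2/3}\log(1/\delta)(D\log T+K+\sqrt V))$ for $K$ clusters, $D$ directions and experts of VC dimension $V$. We give a short proof of this theorem for the same algorithm and the same parameters. One exponential moment controls the classifiers, the pigeonhole principle shows that the classifier tree is correct, and one signed count controls each step of the boundary search. The only result imported from learning theory is Sauer's lemma.**

***Index Terms*—Regret Analysis, Epoch-Greedy Algorithms, Wireless Scheduling, Label Noise, VC Dimension**

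## I. Introduction

A multiuser scheduler must know which rate vectors the current channel-state supports. Tariq et al. [1] model the channel-states as falling into $K$ unknown classes, each with an unknown capacity region. Their algorithm learns the classes with a tree of binary classifiers and finds the boundaries by binary search. Their main result [1, Theorem 1] is that its regret grows at most as $T^{2/3}\log T$.

The proof in [1] uses six lemmas, eight numbered families of events and an external result on noisy classification. Much of it tracks misclassified points through the leaves of a random, growing tree. This tracking can be avoided.

**Main Contributions:** We prove the theorem in three short steps.

(i) We bound the error of one classifier by a direct exponential-moment calculation. The bound is small enough that adding the errors of all $K-1$ classifiers costs no factor of $K$.

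(ii) We keep the tree out of the probability estimates. Our good event does not mention the tree. On that event, termination and correctness each follow from the pigeonhole principle.

(iii) We treat a step of the binary search as a single vote in which irrelevant time-slots abstain. This handles sample sizes, channel noise and misclassification together.

## II. Related Work

The model, the algorithm and the theorem are due to [1], whose conference version is [2]. We know of no different proof of the theorem. The later work [3] studies the clustering of users. From [1] we retain the observation that a random rate separates two given classes with probability at least $\lambda$. We also retain the accounting of regret by epochs, which goes back to Langford and Zhang [4]. Repeating a noisy comparison and taking a majority is standard in binary search [5].

Fast rates for empirical risk minimization (ERM) under bounded label noise are well known [6], and we claim no new rate. Our calculation uses the ghost sample of Vapnik and Chervonenkis [7] in an exponential form, as do Catoni [8] and Steinke and Zakynthinou [9]. The idea of weighting the two members of a training/ghost pair unequally appears in [9], [10]; see [11] for fast rates with noise. We apply it to the points where an expert disagrees with the truth, which gives constants small enough for the parameters of [1].

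## III. System Model and Definitions

We recall the model of [1]. Logarithms are natural and $[K]=\{1,\dots,K\}$.

**Channel-State Partitions and Capacity Regions:** Each channel-state $\mathbf q$ has an unknown class $\mathcal I(\mathbf q)\in[K]$. Class $k$ has a capacity region $\mathcal C_k$, a closed, downward-closed convex polytope in $\mathcal B=\{\mathbf r\in\mathbb R_+^n:|\mathbf r|\le C\}$. The channel-states of different time-slots are independent copies of a random state $\mathbf Q$.

**Assumption 1** (Class Probabilities). *$\mathbb P(\mathcal I(\mathbf Q)=k)>\beta>0$ for every $k$. In particular, $\beta<1/K$.*

**Assumption 2** (Separability). *For $k\ne k'$, a uniform point of $\mathcal B$ lies in exactly one of $\mathcal C_k,\mathcal C_{k'}$ with probability at least $\lambda\in(0,1]$.*

**Noise Model:** Let $g_{\mathbf r}(\mathbf q)=\mathbb 1\{\mathbf r\in\mathcal C_{\mathcal I(\mathbf q)}\}$. Scheduling $\mathbf r\in\mathcal B$ in state $\mathbf q$ returns a notification $Y$. This is the bit $g_{\mathbf r}(\mathbf q)$, flipped independently with probability $\rho_{\mathcal I(\mathbf q)}(\mathbf r)$.

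**Assumption 3** (Noise Rate). *$\rho_k(\mathbf r)\le\rho<1/8$ for all $k$ and $\mathbf r$.*

**Expected Reward Function:** Each slot also specifies an independent direction $\mathbf u$, uniform among $D$ fixed nonnegative unit vectors. The rate $c\mathbf u$ earns $cY$, and a rate in any other direction earns zero. Let $f_{\mathbf u,k}(c)$ be the mean reward of $c\mathbf u$ in class $k$, and let $c^*_{\mathbf u,k}=\max\{c:c\mathbf u\in\mathcal C_k\}$.

**Assumption 4** (Rate Function). *Each $f=f_{\mathbf u,k}$ is maximized at $c^*=c^*_{\mathbf u,k}$, and*
$$f(c^*)-f(c)\le c^*-c\qquad(0\le c\le c^*).\tag{1}$$

**Class of Experts:** The learner has a class $\hat\Pi$ of binary functions of the channel-state, subject to the usual measurability conventions.

**Assumption 5** (Classifying Functions). *$\hat\Pi$ has VC dimension $V$ and contains the indicator of every union of classes. Hence it contains every $g_{\mathbf r}$, and $V\ge1$.*

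**Definition of Regret:** With $\mathbf r(t)$ the rate scheduled in slot $t$,
$$R(T)=\sum_{t=1}^T\Big(\max_c f_{\mathbf u(t),\mathcal I(\mathbf q(t))}(c)-\mathbb E\big[\text{reward in slot }t\mid \mathbf q(t),\mathbf u(t),\mathbf r(t)\big]\Big).$$
Every summand lies in $[0,C]$.

**Remark 1.** We have made explicit two conditions that [1] uses but does not list among its numbered assumptions.

- Inequality (1) holds when the success probability decreases toward the boundary, as in the noise model described in [1, Section III]. It is used there to bound $\mu(l)$ in Appendix E.
- Assumption 5 includes the union of all classes, whereas [1] speaks of proper subsets. Its Lemma 4 needs this union whenever a rate lies in every region.

Appendix E below shows that the theorem fails if either condition is dropped.

## IV. Algorithm

We describe Algorithm 4 of [1] and state the guarantees we need. Where a loop limit in its pseudo-code differs by one from the accompanying text, we follow the text.

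We will prove the theorem with failure probability $6KD\delta$, so we may assume $\delta<1/(6KD)$. Put
$$A=\frac{4\log(1/\delta)+K}{\lambda},\qquad N=\lceil 2A\rceil,\qquad L_m=\log\frac{m^2}{\delta},\qquad \eta_m=\sqrt{\frac{V+2L_m}{m}}.$$
The parameters $n_0,l_0$ are any positive integers satisfying the conditions of [1, Lemma 1]:
$$n_0\ge\frac{24K}{\beta^2}\log\frac A\delta,\qquad \frac1{1-2\rho}\sqrt{\frac V{l_0}}+\sqrt{\frac{2L_{l_0}}{l_0}}<\frac{\beta}{4K},\qquad Kl_0^2>A-\frac1\lambda.\tag{2}$$

We take $K\ge2$ in the lemmas. If $K=1$, there is nothing to classify, and Appendices C and D apply directly with zero classification error.

### A. Initializing the Classifier

The first $n_0$ channel-states are stored at the root of a tree. We call them *reference points*. The algorithm then runs trials $j=1,2,\dots$ until the tree has $K$ leaves.

Trial $j$ draws $\mathbf r_j$ uniformly from $\mathcal B$ and schedules it for $l_0$ slots. It selects an expert by ERM, that is, one that disagrees with the fewest notifications. If this expert divides the reference points of some leaf into two parts, each of size greater than
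$$\theta=n_0\beta/2,$$
then one such leaf is split accordingly. The new internal node stores the rate, the sample and the expert of trial $j$. Otherwise the trial is discarded.

**Lemma 1.** *Fix $\mathbf r\in\mathcal B$ and $m\ge l_0$. Let $\hat h$ be selected by ERM from $m$ independent slots in which $\mathbf r$ is scheduled. With probability at least $1-\delta^2/m^4$,*
$$\mathbb P_{\mathbf Q}\big(\hat h(\mathbf Q)\ne g_{\mathbf r}(\mathbf Q)\big)\le\frac{2\eta_m}{K-1}.$$

### B. Class Explore

The shape of the tree is now fixed, and time is divided into epochs $l=1,2,\dots$. An epoch starts by scheduling each of the $K-1$ stored rates once and repeating ERM on the enlarged samples. Let $\pi_l(\mathbf q)$ be the leaf to which the resulting experts send $\mathbf q$.

**Lemma 2.** *There is an event $E$ of probability at least $1-3\delta$ on which initialization ends within $N$ trials, and the leaves can be numbered so that, for all $l\ge1$,*
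$$\mathbb P_{\mathbf Q}\big(\pi_l(\mathbf Q)\ne\mathcal I(\mathbf Q)\big)\le2\eta_{l_0+l}\le\beta/4.$$

### C. Capacity Explore

For each leaf $k$ and direction $\mathbf u$, the algorithm keeps an interval $[a_{k,\mathbf u},b_{k,\mathbf u}]$, initially $[0,C]$. The second phase of epoch $l$ has
$$\alpha_l=\Big\lceil\frac{2D}\beta\Big(\frac{16}{1-2\rho}\Big)^2L_l\Big\rceil$$
slots. On seeing $(\mathbf q,\mathbf u)$, the algorithm schedules $c\mathbf u$, where $c$ is the midpoint of the interval for $(\pi_l(\mathbf q),\mathbf u)$. At the end of the phase, an interval is replaced by its upper half if its successes outnumber its failures. It is replaced by its lower half if the reverse holds.

**Lemma 3.** *Given $E$, with probability at least $1-\delta$, after the capacity explore phase of every epoch $l$,*
$$0\le c^*_{\mathbf u,k}-a_{k,\mathbf u}\le C2^{-l}\qquad\text{for all }k,\mathbf u.$$

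### D. Exploitation

The epoch ends with $s_l=\lceil\sqrt l\rceil$ slots in which the algorithm schedules $a_{\pi_l(\mathbf q),\mathbf u}\mathbf u$.

## V. Regret Bound

**Theorem 1.** *Suppose Assumptions 1–5 and (2) hold, and let $t_0=n_0+Nl_0$. With probability at least $1-6KD\delta$, simultaneously for all $T\ge2$,*
$$R(T)\le C\min\{T,t_0\}+3CT^{2/3}\Big(K+8\sqrt V+\frac{1000D}{\beta}\log\frac{T^2}\delta\Big).\tag{3}$$
*In particular, if $n_0,l_0$ are within an absolute constant factor of the least values allowed by (2), then*
$$R(T)=\mathcal O\Big(T^{2/3}\log\frac1\delta\,\big(D\log T+K+\sqrt V\big)\Big),\tag{4}$$
*where the implied constant depends only on $C,\beta,\lambda$.*

The lemmas and the theorem are proved in Appendices A–D.

**Discussion:** Statement (4) is Theorem 1 of [1], with its constant $\xi<13$ equal to $6$. Larger values of $n_0,l_0$ affect only the initialization cost $Ct_0$, which does not grow with $T$. Up to absolute constants, (3) is the detailed bound displayed in [1, Eq. (18)], except that we charge $C$ rather than $1$ for an initialization slot.

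The argument also supplies three details that the proof in [1] passes over.

- The sampling bound of [1, Lemma 4] is attributed to [12, Proposition 4], which only compares clean and noisy excess risks. Our Lemma 1 proves the sampling bound that is needed.
- The factor $K-1$ in [1, Lemma 2] is absent from the exploitation estimate there, and restoring it gives $K\sqrt V$. Our Lemma 1 cancels this factor, so (3) has the stated dependence $K+\sqrt V$.
- The final calculation in [1] bounds a conditional expectation of the regret. We bound the random variable $R(T)$ itself.

## Appendix A. Preliminaries

**Two standard tools:** By Sauer's lemma [13], a class of VC dimension $V\ge1$ has at most $(eM/V)^V$ restrictions to a list of $M\ge V$ points.

Next, let $Z_1,\dots,Z_M$ be i.i.d. in $\{-1,0,1\}$, with $p_\pm=\mathbb P(Z_1=\pm1)$. Since $\mathbb E\,2^{-Z_1}=1-p_+/2+p_-$, Markov's inequality gives the Chernoff bound
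$$\mathbb P\Big(\sum_iZ_i\le x\Big)\le2^x e^{-M(p_+/2-p_-)}\qquad(x\in\mathbb R).\tag{5}$$
In particular, a binomial variable $X$ of mean $\mu$ satisfies
$$\mathbb P(X\le x)\le2^xe^{-\mu/2},\qquad \mathbb P(X\ge x)\le2^{-x}e^{\mu}.\tag{6}$$

**Parameters:** For $K\ge2$ we have $\log(1/\delta)>2$, so $\eta_m$ is decreasing for $m\ge1$. The last condition in (2) gives $A\le2Kl_0^2$, and $N\le3A$. Therefore
$$\eta_m<\frac\beta{4K}<\frac1{4K^2}\quad(m\ge l_0),\qquad N\le\frac{\min\{A,l_0^2\}}\delta.\tag{7}$$
In particular, $2\eta_m\le\beta/4$ for $m\ge l_0$, and $l_0>V$.

**Sampling in advance:** As is usual for bandits [14], we draw some of the randomness beforehand. Draw the reference points and the rates $\mathbf r_1,\mathbf r_2,\dots$. For each $j$, draw an infinite stream of independent state–notification pairs for $\mathbf r_j$. Trial $j$ and its class explore slots read from stream $j$. This preserves the law of the algorithm, because the purpose of a slot is fixed before its state is seen.

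Let $\mathcal F$ denote these data. They determine the tree and every $\pi_l$, while the capacity explore and exploitation slots use fresh randomness. Write $h_{j,m}$ for the expert selected by ERM, with a fixed tie-breaking rule, from the first $m$ pairs of stream $j$. Write $g_j=g_{\mathbf r_j}$.

## Appendix B. Initialization and Class Explore Phases

*Proof of Lemma 1.* Let $g=g_{\mathbf r}$ and $\varepsilon=\mathbb P_{\mathbf Q}(\hat h\ne g)$. Pair each of the $m$ training states with an independent *ghost* copy of $\mathbf Q$. For $h\in\hat\Pi$, give weight $1$ to each of the $2m$ points at which $h=g$. Give a point at which $h\ne g$ the weight

- $1/3$ if it is a training point whose notification was not flipped,
- $3$ if it is a training point whose notification was flipped,
- $4/3$ if it is a ghost.

Let $W(h)$ be the product of the weights. Since $\hat h$ makes no more training errors than $g$, its training weights have product at least $1$. Averaging over the ghosts gives
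$$\mathbb E\,W(\hat h)\ge\mathbb E\,(1+\varepsilon/3)^m\ge\mathbb E\,e^{m\varepsilon/4}.$$

Now condition on the $m$ unordered pairs of states. Independent fair coins decide which member of each pair is the training point, and the notifications are drawn afterwards. For fixed $h$, a training point with $h\ne g$ has mean weight at most $\frac78\cdot\frac13+\frac18\cdot3=\frac23$. A pair with zero, one or two disagreements thus contributes a factor of mean at most
$$1,\qquad \tfrac12\big(\tfrac23+\tfrac43\big)=1,\qquad \tfrac23\cdot\tfrac43<1,$$
respectively. The factors are independent, so $W(h)$ has conditional mean at most $1$. Also, $W(h)$ depends on $h$ only through its restriction to the $2m$ states. Summing over these restrictions and using Sauer's lemma, we get
$$\mathbb E\,e^{m\varepsilon/4}\le(2em/V)^V.$$

It remains to insert the parameters. Let $w=V+2L_m=m\eta_m^2$. By Markov's inequality, with probability at least $1-e^{-2L_m}=1-\delta^2/m^4$,
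$$\frac{m\varepsilon}4\le V\log\frac{2em}V+(w-V)\le w\log\frac{2em}w.$$
The last step holds because $x\log(2em/x)$ has derivative $\log(2m/x)\ge1$ for $x\le w\le m/2$. Since $x\log(2e/x^2)$ increases on $(0,1/16]$, (7) now gives
$$\frac\varepsilon{\eta_m}\le4\eta_m\log\frac{2e}{\eta_m^2}\le\frac{\log(32eK^4)}{K^2}\le\frac{5+4K/3}{K^2}\le\frac2{K-1}.$$
The third inequality follows from the tangent to the logarithm at $K=3$. The fourth is equivalent to $(2K-5)(K-3)\ge0$, which holds for every integer $K$. ∎

*Proof of Lemma 2.* For a set $J\subseteq[N]$ of size $K-1$, call a state $\mathbf q$ *$J$-clean* if $h_{j,l_0}(\mathbf q)=g_j(\mathbf q)$ for all $j\in J$. Let $E$ be the event, determined by $\mathcal F$, that the following hold.

(a) $\mathbb P_{\mathbf Q}(h_{j,m}\ne g_j)\le2\eta_m/(K-1)$ for all $j\le N$ and $m\ge l_0$.

(b) Every two classes are separated by at least $K-1$ of $g_1,\dots,g_N$.

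(c) For every $J$, each class has more than $\theta$ reference points that are $J$-clean, and fewer than $\theta$ reference points in total are not $J$-clean.

*Probability of $E$.* By Lemma 1 and (7), (a) fails with probability at most
$$N\sum_{m\ge l_0}\frac{\delta^2}{m^4}\le\delta\sum_{m\ge2}\frac1{m^2}\le\delta.$$
By Assumption 2 and (6), (b) fails with probability at most $K^22^Ke^{-N\lambda/2}\le K^2\delta^4\le\delta$.

Fix rates and streams satisfying (a), and fix $J$. A reference point fails to be $J$-clean with probability at most $2\eta_{l_0}\le\beta/4$. It is therefore $J$-clean and in a given class with probability at least $3\beta/4$. By (6), (2) and $\beta<1/2$, each of the $K+1$ requirements for $J$ fails with probability at most
$$\max\{2^\theta e^{-3\theta/4},\,2^{-\theta}e^{\theta/2}\}\le e^{-\theta/24}\le(\delta/A)^K.$$
By (7) there are at most $(A/\delta)^{K-1}$ sets $J$. So (c) fails with conditional probability at most $(K+1)\delta/A\le\delta$, and $\mathbb P(E)\ge1-3\delta$.

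The rest of the proof is deterministic. Assume $E$. Define the *home* of a class to be the leaf that its states reach when each stored expert is replaced by the corresponding $g_j$. If $J$ contains all the stored trials, then a $J$-clean reference point lies in the home of its class.

*Termination.* Suppose there are fewer than $K$ leaves after $N$ trials. Then two classes share a home, and they also shared one at every earlier time. Take any trial $j\le N$ for which $g_j$ separates them. Choose $J$ to contain $j$ and the at most $K-2$ trials stored before it. By (c), the common home holds more than $\theta$ $J$-clean points of each of the two classes, and $h_{j,l_0}$ gives these two groups opposite labels. Hence trial $j$ splits some leaf. By (b) this happens at least $K-1$ times, a contradiction.

*Correctness.* Let $J$ be the set of the $K-1$ stored trials. By the splitting rule, each leaf holds more than $\theta$ reference points. By (c), one of them is $J$-clean, so each leaf is a home. There are $K$ leaves and $K$ classes, so each leaf is the home of exactly one class. Number it by that class. Then $\pi_l(\mathbf q)=\mathcal I(\mathbf q)$ unless $h_{j,l_0+l}(\mathbf q)\ne g_j(\mathbf q)$ for some $j\in J$. By (a), this has probability at most $2\eta_{l_0+l}\le\beta/4$. ∎

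## Appendix C. Capacity Explore Phase

*Proof of Lemma 3.* Condition on data $\mathcal F$ for which $E$ holds, and on the history before the capacity explore phase of epoch $l$. Fix $(k,\mathbf u)$, and let $c$ be the midpoint of its interval. A slot of this phase votes $0$ unless its leaf is $k$ and its direction is $\mathbf u$. In that case it votes $+1$ if $Y=\mathbb 1\{c\le c^*_{\mathbf u,k}\}$, and $-1$ otherwise. The votes are i.i.d.

Let $x=\mathbb P_{\mathbf Q}(\mathcal I=k,\pi_l\ne k)$ and $y=\mathbb P_{\mathbf Q}(\mathcal I\ne k,\pi_l=k)$, so that $x+y\le\beta/4$. Let $p=\mathbb P_{\mathbf Q}(\mathcal I=\pi_l=k)\ge\beta-x$. By Assumption 3, $Dp_+\ge7p/8$ and $Dp_-\le p/8+y$. Hence
$$D\Big(\frac{p_+}2-p_-\Big)\ge\frac{5p}{16}-y\ge\frac{5\beta}{16}-x-y\ge\frac\beta{16}.$$
By (5), the total vote is positive except with probability $e^{-\alpha_l\beta/(16D)}\le(\delta/l^2)^{32}$. Summed over $k,\mathbf u,l$, these failure probabilities are at most $2KD\delta^2\le\delta$.

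If every total is positive, then every update halves its interval and keeps $c^*_{\mathbf u,k}$ inside it. ∎

## Appendix D. Proof of the Regret Bound

*Proof of Theorem 1.* Condition on data $\mathcal F$ for which $E$ holds. The number $M_l$ of misclassified exploitation slots in epoch $l$ is binomial, with mean
$$\mu_l\le2s_l\eta_{l_0+l}\le4\sqrt l\,\eta_l=4\sqrt{V+2L_l}.$$
By (6), except with probability $e^{-L_l}=\delta/l^2$,
$$M_l\le2\mu_l+2L_l\le8\sqrt V+14L_l.$$
So this bound for all $l$, together with the conclusions of Lemmas 2 and 3, holds except with probability $2\delta+3\delta+\delta\le6KD\delta$. Assume that they all hold.

By Lemma 3 and (1), the correctly classified exploitation slots of epoch $l$ cost at most $s_lC2^{-l}\le C$ in total. Charge $C$ for every other slot. Since $\alpha_l\le912DL_l/\beta$, epoch $l$ costs at most
$$C(K+\alpha_l+M_l)\le C\Big(K+8\sqrt V+\frac{1000D}\beta L_l\Big).$$
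If epoch $l$ has begun by time $T$, then $T\ge\sum_{i<l}\sqrt i\ge\frac23(l-1)^{3/2}$. Thus $l\le3T^{2/3}$, and also $l\le T$. Initialization costs at most $C\min\{T,t_0\}$. Adding these costs proves (3).

For (4), regard $C,\beta,\lambda$ as constants and recall that $K<1/\beta$. Then $n_0$ and $N$ are $\mathcal O(\log(1/\delta))$, and $l_0=\mathcal O(V+\log(1/\delta))$. Therefore $t_0=\mathcal O(V\log^2(1/\delta))$, and
$$\min\{T,t_0\}\le T^{2/3}t_0^{1/3}=\mathcal O\big(T^{2/3}\sqrt V\log(1/\delta)\big).$$
Finally, $\log(T^2/\delta)=\mathcal O(\log T\log(1/\delta))$ for $T\ge2$. ∎

## Appendix E. The Conditions in Remark 1

These examples are not used in the proof. Take $n=D=C=1$, $K=2$, $\mathcal C_1=[0,1/3]$ and $\mathcal C_2=[0,2/3]$. Let three states $q_1,q_2,q_3$ have probabilities $0.2,0.4,0.4$ and classes $1,1,2$. Put $\beta=0.3$ and $\lambda=1/3$.

**Without (1):** Let $\hat\Pi$ contain all binary functions. Let the noise in each class be $0$ at its boundary point $c^*$ and $1/10$ elsewhere. Every assumption other than (1) holds, and any rate other than $c^*$ loses at least $1/30$. After the first $n_0$ slots, each scheduled rate is a uniformly drawn trial rate or a dyadic rational. Almost surely none equals $1/3$ or $2/3$, so the regret is linear.

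**Without the constant expert:** Take zero noise, and let $\hat\Pi$ contain all binary functions except the constant $1$. With probability $1/3$, the rate $\mathbf r_1$ lies in both regions and all its notifications equal $1$. Condition on this event.

As $\delta\to0$, both $n_0$ and $l_0$ tend to infinity. By the strong law of large numbers, with probability tending to $1$, the expert $h_{1,m}$ vanishes exactly at $q_1$ for all $m\ge l_0$, and the first split is accepted because $0.2>\beta/2$. Then $q_2$ and $q_3$ share a leaf forever. Any common rate loses at least $1/3$ on one of them, so the regret is linear with probability bounded away from zero as $\delta\to0$.
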